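\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\astar}{A^{\star}}
\newcommand{\XY}{\mathrm{XY}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\CRA}{\mathrm{CRA}}

\title{On the Complexity of Two Relaxed Models\\ of the Sliding-Tile Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansson, Mayer and Valtorta showed that, apart from tie-breaking, $\astar$ gains nothing from a relaxed model that has to be solved by searching its own state space. Their two examples are relaxations of the sliding-tile puzzle for which they knew no method but search: the X-Y model, now also called walking distance, and the Checkerboard Relaxed Adjacency model. We ask whether efficient methods exist.

For X-Y we prove that it is NP-complete even to decide whether the heuristic equals Manhattan Distance. This holds for solvable states on $n\times n$ boards and on $n\times 3$ boards, whereas on $n\times 2$ boards the test takes polynomial time. The same construction shows that the weighted Kendall distance between two rankings is NP-hard to compute, even when every weight is $1$ or $2$. For the checkerboard model we give an exact formula, which can be evaluated in linear time, on every board with at least two positions of each color.
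\end{abstract}

\section{Introduction}

We determine the complexity of the two relaxed models that serve as examples in a paper of Hansson, Mayer and Valtorta~\cite{hmv}. This section describes our results informally and relates them to theirs.

Let $P'$ be a relaxation of a problem $P$, and let $P''$ be a relaxation of $P'$. Extending a theorem of Valtorta~\cite{valtorta}, they proved that
\begin{equation}\label{old}
\astar(P\leftarrow P'\leftarrow P'')\;\preceq\;\astar(P\leftarrow P'').
\end{equation}
That is, a search of $P$ guided directly by $P''$ is at least as efficient, up to tie-breaking, as one that uses $P''$ to search $P'$ and uses $P'$ to search $P$. The value of a relaxed model therefore depends on whether it can be solved in some better way.

They discuss two relaxations of the sliding-tile puzzle in this light. One is Checkerboard Relaxed Adjacency (Check-RA), from~\cite{hmy}. The other is the X-Y model of Mostow and Prieditis~\cite{mostow}, which escapes (\ref{old}) because it splits into two independent factors. They report that only search is known to solve Check-RA or either factor of X-Y. They do not ask whether search is unavoidable, and we have found no later work that does. The X-Y heuristic remains in use as Takahashi's \emph{walking distance}, and it is still read from a table built by breadth-first search~\cite{hasan}.

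The two models give opposite answers. Write $\XY$ for the X-Y heuristic and $\MD$ for Manhattan Distance. From a monotone 3-CNF formula $\Phi$ we construct, in polynomial time, a solvable state $s$ on a board with three columns (or on a square board) such that
\begin{equation}\label{new1}
\XY(s)=\MD(s)\iff \Phi\text{ is satisfiable}.
\end{equation}
This is Theorem~\ref{hard}. For Check-RA, with at least two positions of each color, the optimal solution length of a solvable state other than the goal is
\begin{equation}\label{new2}
\CRA(s)=M+2(S_R+S_B)+2\max\{A,\Delta_R,\Delta_B\},
\end{equation}
where each quantity on the right is read from the cycles of the permutation of the tiles. This is Theorem~\ref{formula}.

Thus the model that can be factored is intractable, and the model that was offered as a case of (\ref{old}) needs no search. The construction behind (\ref{new1}) also applies to a problem from rank aggregation. The weighted Kendall distance of Farnoud, Milenkovic and Touri~\cite{fmt} was known to be computable for special weights, and to within a factor of two in general. We show that computing it exactly is NP-hard.

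Section~\ref{background} defines the models, and Section~\ref{example} compares them on one state. Section~\ref{xy} contains the results on X-Y and on the Kendall distance, and Section~\ref{cra} proves (\ref{new2}). Section~\ref{interpretation} discusses the scope of the results and the closest earlier work.

\section{Background}\label{background}

\subsection{The Sliding-Tile Puzzle}

An $n\times m$ board has $n$ rows, numbered from the top, and $m$ columns, where $n,m\geq2$. One position is blank and the others hold distinct tiles. A move exchanges the blank with an adjacent tile. Since the names of the tiles are immaterial, we may specify a state by giving each tile a start position and a goal position. A state with the blank in its goal position is solvable exactly when the permutation of the tiles is even (see~\cite{wilson}). In our hardness results the goal has the blank in the top left corner.

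\subsection{The Relaxed Models}

In the \emph{row factor}, a move exchanges the blank with any tile in an adjacent row, and the task is to put every tile in its goal row. Let $Y$ be the optimal solution length, and let $Y_0$ be the sum of the tiles' vertical distances from their goals. The \emph{column factor} defines $X$ and $X_0$ in the same way. Then
\[
\XY=X+Y,\qquad \MD=X_0+Y_0 .
\]

In \emph{Check-RA}, the positions are colored red and black like a checkerboard. A move exchanges the blank with any tile on the other color, and the task is to put every tile in its goal position. This is the sliding-tile puzzle on a complete bipartite graph, in which each tile is at distance $0$, $1$ or $2$ from its goal. Dropping the color restriction gives Gaschnig's Relaxed Adjacency (RA) model~\cite{gaschnig}.

In a factor of X-Y and in Check-RA, a move changes the distance of one tile from its goal by exactly one. We call the move \emph{direct} if that distance decreases, and \emph{indirect} otherwise. A solution with $j$ indirect moves is longer than the sum of the initial distances by $2j$.

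\section{A Motivating Example}\label{example}

Consider the following instance of the Eight Puzzle, in which three corner tiles are permuted cyclically:
\[
\begin{array}{|c|c|c|}\hline 3&2&5\\\hline 8&&4\\\hline 7&6&1\\\hline\end{array}
\quad\longrightarrow\quad
\begin{array}{|c|c|c|}\hline 1&2&3\\\hline 8&&4\\\hline 7&6&5\\\hline\end{array}
\]
RA estimates four moves, and Manhattan Distance estimates eight.

In the row factor, tiles $5$ and $1$ must trade rows, so $Y_0=4$. After either of them has moved to the middle row, no direct move is available. Moving the tiles $5,8,1,5,8,1$ in turn shows that $Y=6$. The column factor behaves in the same way, so $\XY=12$.

In Check-RA each of the three tiles needs two moves. But the blank must alternate between the colors, and it can do so only by disturbing tiles that are already in place. Theorem~\ref{formula} will show that the optimum is ten.

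Both models improve on a sum of distances by detecting that the blank runs out of direct moves. We shall see that in Check-RA this shortage can be measured by counting. In the row factor it depends on the order in which tiles overtake one another, and that order can encode a truth assignment.

\section{The Limitations of Factoring}\label{xy}

Sections~\ref{timetables} to~\ref{correctness} concern the row factor only, with a blank that starts and ends in row $1$.

\subsection{Timetables}\label{timetables}

\emph{Line} $i$ separates row $i$ from row $i+1$. A tile is \emph{falling} if its goal row is below its start row, and \emph{rising} if it is above. Equally many falling and rising tiles must cross line $i$. We call this number $u_i$, and assume that it is positive for $1\le i<n$.

A line is \emph{clean} in a solution if all moves across it are direct. Only the tiles that must cross a clean line do so, and each crosses once. Because the blank starts above the line, the crossings alternate: rising, falling, \dots, rising, falling. The $k$th tile to cross in a given direction has \emph{rank} $k$ on that line.

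If the lines bounding row $i$ are clean, the moves that affect the row group into the following \emph{events}.
\begin{description}
\item[$U_0$:] The rising tile of rank $1$ leaves by the upper line.
\item[$U_k$ $(1\le k\le u_{i-1})$:] The falling tile of rank $k$ enters by the upper line. Then, if $k<u_{i-1}$, the rising tile of rank $k+1$ leaves by that line.
\item[$D_k$ $(1\le k\le u_i)$:] The rising tile of rank $k$ enters by the lower line. Then the falling tile of rank $k$ leaves by that line.
\end{description}
Between the two halves of an event the blank is outside the row, so the events of a row do not overlap. Row $1$ has only $D$ events, and row $n$ has only $U$ events. In each row $i>1$, the event $U_0$ is first and $U_{u_{i-1}}$ is last.

A \emph{timetable} ranks, for each line and direction, the tiles that must cross it. It also merges the $U$ sequence and the $D$ sequence of each row into one order, with $U_0$ first and $U_{u_{i-1}}$ last when $i>1$. We require that a tile leave a row only if it started there or has already entered.

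\begin{lemma}\label{glue}
$Y=Y_0$ if and only if there is a timetable. Every timetable is realized by a solution of length $Y_0$.
\end{lemma}

\begin{proof}
In a solution of length $Y_0$ all lines are clean, so the solution determines a timetable.

Conversely, take a timetable. For $i=n,n-1,\dots,2$ we arrange the crossings of lines $i-1,\dots,n-1$ into a walk of the blank that begins and ends in row $i-1$ and agrees with the orders of rows $i,\dots,n$. For $i=n$ we use the order of row $n$. The walk for $i+1$ consists of $u_i$ round trips from row $i$, and the $k$th of these begins and ends with the two halves of $D_k$. Substituting that round trip for $D_k$ in the order of row $i$ gives the walk for $i$.

The walk for $i=2$ agrees with the order of every row. Hence each tile is present when it has to move, and it crosses exactly the lines that it must cross.
\end{proof}

Consider a row with $u_{i-1}=u_i=u$ in which exactly one rising tile starts. We call it \emph{plain} if exactly one falling tile starts there, and a \emph{siding} if exactly two do.

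\begin{lemma}\label{local}
Suppose that both lines of a plain row or siding are clean, and consider the tiles that pass through the row.
\begin{enumerate}
\item[(a)] A falling tile that enters with rank $k$ leaves with rank at least $k+1$.
\item[(b)] A rising tile that enters with rank $l$ leaves a plain row with rank at least $l+1$, and a siding with rank at least $l$.
\item[(c)] In a siding, a falling and a rising tile cannot both attain these bounds if $l=k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le k<u$, by the end of $U_k$ the row has sent out $k+1$ rising tiles, of which only one started there. So $D_k$ precedes $U_k$. This also holds for $k=u$, since $U_u$ is last. Part (a) follows.

Let $f\in\{1,2\}$ falling tiles start in the row. By the end of $D_l$ the row has sent out $l$ falling tiles, so $U_{\max(l-f,0)}$ precedes $D_l$. A rising tile that enters in $D_l$ therefore leaves in some $U_j$ with $j\geq l-f+1$. Its new rank is $j+1$, which gives (b).

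In (c), the falling tile needs $U_k$ to precede $D_{k+1}$, and the rising tile needs $D_{k+1}$ to precede $U_k$.
\end{proof}

\subsection{A Board for a Formula}

We reduce from \textsc{Monotone 3-Sat}, which is NP-complete~\cite{gold,gj}. An instance $\Phi$ is a conjunction of clauses, each having at most three distinct literals, which are all positive or all negative. Number the variables $x_1,\dots,x_\nu$ and the clauses $C_{\nu+1},\dots,C_N$.

\paragraph{Expresses.}
Certain tiles are called \emph{expresses}, and each has an \emph{allowance} in $\{0,1,2\}$. The literal $x_i$ has a falling express $F_i$, and the literal $\neg x_i$ has a rising express $R_i$. Both have allowance $1$. A negative clause $C_c$ has a falling express $F_c$, and a positive clause $C_c$ has a rising express $R_c$. In either case the allowance is $|C_c|-1$.

\paragraph{Meetings.}
A \emph{meeting} $(a,b,\theta)$ involves $F_a$ and $R_b$ and has a \emph{threshold} $\theta$. There is a meeting $(i,i,0)$ for each variable $x_i$. If the variables of $C_c$ have indices $i_1<i_2<\cdots$, then for $1\le j\le |C_c|$ there is a meeting
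\[
(i_j,c,j)\ \text{ if $C_c$ is positive},\qquad (c,i_j,j)\ \text{ if $C_c$ is negative}.
\]
The number $a+Nb$ determines $(a,b)$, and we sort the meetings by this number. The meeting of a variable then precedes all other meetings of its two expresses. The meetings of a clause occur in order of $j$.

\paragraph{Phases.}
We form an increasing list of positive integers $\varphi_1,\dots,\varphi_T$, called \emph{phases}, with $\varphi_t\equiv t\pmod 2$. For each meeting in turn, we append the phase
\[
10(a+Nb)-\theta .
\]
If this would have the wrong parity, we first append an \emph{idle} phase, either $10(a+Nb)-5$ or $10(a+Nb)-6$ as parity requires. We finish with two more idle phases, $10c-5$ or $10c-6$, for $c=N^2+N+1$ and for $c=N^2+N+2$. There are at most $3N$ meetings, so $T\le 8N$. Also $\varphi_T\le 40N^2$.

\paragraph{Zones.}
Put $u=100N^2$. A \emph{zone} consists of $2u$ rows. Within a zone we number the rows from $1$, with line $\ell$ below row $\ell$. The rows
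\[
\rho_t=(u+t+\varphi_t)/2\qquad(1\le t\le T)
\]
are sidings, and the others are plain. The integers $\rho_t$ increase with $t$, and $50N^2<\rho_t\le74N^2$. Each zone has its own copy of every express. An express with allowance $\sigma$ travels as follows:
\begin{equation}\label{routes}
\begin{aligned}
F_a&:\ \text{from row } 10a+1 \text{ to row } u+10a+1-\sigma,\\
R_b&:\ \text{from row } u+10Nb+T-\sigma \text{ to row } 10Nb.
\end{aligned}
\end{equation}
Every express thus starts and ends in plain rows of its zone and passes all $T$ sidings. Expresses of the same direction have distinct start rows and distinct goal rows.

\paragraph{The board.}
Let $q\geq1$. From top to bottom, the board consists of a top row, widening rows for $j=1,\dots,u-1$, then $q$ zones, narrowing rows for $j=u-1,\dots,1$, and a bottom row. It has $n=2u(q+1)$ rows. Table~\ref{rows} gives each row \emph{places} for the falling (f) and rising (r) tiles that start and end there. The rest of the row holds tiles whose goal is that row, together with the blank in row $1$. Any width $m\geq3$ suffices.

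\begin{table}[ht]
\centering
\begin{tabular}{lcccl}
row type & $u_{i-1},\,u_i$ & start & end & standard order of events\\\hline
top & $0,\ 1$ & f & r & $D_1$\\
widening & $j,\ j+1$ & ffr & frr & $U_0\,(D_1U_1)\cdots(D_{j-1}U_{j-1})\,D_jD_{j+1}U_j$\\
plain & $u,\ u$ & fr & fr & $U_0\,(D_1U_1)\cdots(D_uU_u)$\\
siding & $u,\ u$ & ffr & ffr & $U_0\,(D_1U_1)\cdots(D_uU_u)$\\
narrowing & $j+1,\ j$ & rr & fr & $U_0U_1\,(D_1U_2)\cdots(D_jU_{j+1})$\\
bottom & $1,\ 0$ & r & f & $U_0U_1$
\end{tabular}
\caption{The rows of the board. Under each standard order, a tile of the required direction is always available to leave, and the row finishes with the contents shown.}
\label{rows}
\end{table}

The expresses take the places given by (\ref{routes}). We list the remaining falling start places from top to bottom, and likewise the remaining falling end places. A tile goes from the $j$th place of the first list to the $j$th place of the second. We treat the rising places in the same way, listing them from bottom to top. These tiles are called \emph{locals}, and they inherit the order of their lists.

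We check that locals travel in the intended direction. By the table, the number of falling start places in rows $1,\dots,i-1$, less the number of falling end places in rows $1,\dots,i$, is $u_i$ minus the number of falling start places in row $i$. This difference is nonnegative in every row, and it is at least $u-2\geq N$ in a zone. It therefore stays nonnegative when the places of the expresses are removed. Hence every falling local ends strictly below its start. The argument for rising locals is symmetric. It follows that the numbers $u_i$ in the table are the actual crossing numbers.

\subsection{Correctness}\label{correctness}

Let $p(\ell)$ be the number of plain rows of a zone that lie above its line $\ell$. If $F_a$ has rank $k$ and $R_b$ has rank $l$ on that line, we define their \emph{lags} there to be, respectively,
\begin{equation}\label{lags}
\lambda=k-\ell+10a,\qquad \mu=u+10Nb-p(\ell)-l .
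\end{equation}
By (\ref{routes}), the lags on the extreme lines crossed by an express of allowance $\sigma$ are
\begin{equation}\label{ends}
\begin{array}{lll}
\text{uppermost line:} & \lambda=k-1, & \mu=u-l,\\
\text{lowermost line:} & \lambda=\sigma-(u-k), & \mu=\sigma-(l-1).
\end{array}
\end{equation}

An express is \emph{steady} at a siding if it has the same lag on both lines of the siding. This means that it attains the bound of Lemma~\ref{local}. Suppose that $F_a$ and $R_b$ enter siding $t$ with lags $\lambda,\mu\in\{0,1,2\}$. Their ranks on entry are
\begin{equation}\label{ranks}
k=\rho_t-1-10a+\lambda,\qquad l=u+10Nb-(\rho_t-t)-\mu .
\end{equation}
Both lie in $[2,u-2]$. The equation $l=k+1$ is equivalent to $\lambda+\mu=10(a+Nb)-\varphi_t$. Since $0\le\lambda+\mu\le4$, the choice of phases gives
\begin{equation}\label{conflict}
l=k+1\iff \varphi_t\text{ is the phase of a meeting }(a,b,\theta)\text{ with }\theta=\lambda+\mu .
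\end{equation}

\begin{lemma}\label{sound}
If all lines inside some zone are clean in a solution, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
We read the zone from top to bottom, for rising expresses as well as falling ones. By Lemma~\ref{local}(a,b), no lag ever decreases. By (\ref{ends}), each lag therefore lies between $0$ and the allowance. By Lemma~\ref{local}(c) and (\ref{conflict}), if the lags of the two expresses of a meeting add up to its threshold just above its siding, then one of them increases at that siding.

Just below the siding of $(i,i,0)$, at least one of $F_i$ and $R_i$ consequently has lag $1$. Make $x_i$ true if $F_i$ has lag $0$ there, and false otherwise. The express of every false literal then has lag exactly $1$ on both lines of each of its later meetings.

Suppose that all literals of a clause $C_c$ are false. We claim that the express of $C_c$ has lag at least $j$ just below its $j$th meeting. By induction, its lag just above that meeting is at least $j-1$. If it equals $j-1$, then the two lags add up to the threshold $j$, so one of them increases. The lag of the literal cannot, and the claim follows. For $j=|C_c|$ the lag exceeds the allowance, which is a contradiction.
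\end{proof}

\begin{lemma}\label{complete}
If $\Phi$ is satisfiable, then there is a timetable.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. We first prescribe the lags in each zone, again from top to bottom. All lags begin at $0$ and change only as follows.
\begin{itemize}
\item At the meeting of a variable, the lag of its false literal increases by one.
\item At the $j$th meeting of a clause, the lag of the clause increases by one if its first $j$ literals are all false. This happens at most $|C_c|-1$ times for the clause $C_c$.
\item At each of the last two sidings, every lag still below its allowance increases by one.
\end{itemize}
Every lag finishes at its allowance. Just above the $j$th meeting of a clause, the two lags add up to $j$ only if the first $j$ literals are false. So at no meeting are both expresses steady with lags adding up to the threshold. By (\ref{conflict}), a steady falling express and a steady rising express never enter a siding with $l=k+1$.

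We now realize these lags. Every row other than a siding uses its standard order, and in each direction it works first in, first out. Tiles that start in a row leave before tiles that enter it. If two locals of one direction start in the same row, the one later in the list leaves first.

In a siding, the events $U_0$ and $D_1$ follow the same rule. We bracket the remaining events as
\[
U_0D_1\,(U_1D_2)(U_2D_3)\cdots(U_{u-1}D_u)\,U_u ,
\]
and call $\{U_k,D_{k+1}\}$ \emph{pair} $k$. Before each pair, one falling and one rising tile wait in the siding. Normally these two leave during the pair, and the two newcomers wait in their stead. This is possible with the two events in either order. We make two exceptions.
\begin{itemize}
\item If a steady falling express is to enter with rank $k$, then pair $k$ is ordered $U_kD_{k+1}$. The falling newcomer leaves at once, and the waiting falling tile stays.
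\item If a steady rising express is to enter with rank $l$, then pair $l-1$ is ordered $D_lU_{l-1}$. The rising newcomer leaves at once, and the waiting rising tile stays.
\end{itemize}
These pairs exist, since the ranks (\ref{ranks}) lie in $[2,u-2]$. No pair is subject to both exceptions, since $l\neq k+1$. The rules determine the ranks of the falling tiles from top to bottom, and those of the rising tiles from bottom to top.

Follow an express from its start. It leaves with rank $1$, which by (\ref{ends}) is its prescribed rank. Each plain row adds one to its rank and so preserves its lag. At a siding where it is to be steady, the exception preserves its lag. At any other siding it waits for exactly one pair, because the prescribed ranks of two expresses of one direction differ by at least $8$. Its rank then grows by two if it is falling and by one if it is rising. In both cases its lag is one greater on the lower line than on the upper line, as prescribed. By (\ref{ends}) the express enters its goal row with rank $u$, and so it stays there.

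Locals never overtake one another. More precisely, by induction along the direction of travel, the locals that cross a line do so in decreasing list order, and they are the latest in the list among those that start before that line. Their final rows are therefore monotone in the list order. Each row finishes with the contents shown in Table~\ref{rows}, and the expresses are in their goal rows. Hence the locals are in their goal rows too, and we have a timetable.
\end{proof}

\subsection{The Complexity of X-Y}

\begin{theorem}\label{hard}
Deciding whether $\XY(s)=\MD(s)$ is NP-complete for solvable states $s$ on $n\times3$ boards, and also for solvable states on $n\times n$ boards. For each fixed $0<\varepsilon<1$, both problems remain NP-hard under the promise that
\[
\XY(s)=\MD(s)\quad\text{or}\quad \XY(s)\geq \MD(s)+\MD(s)^{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Solutions of the two factors with total length $\MD(s)$ form a certificate, so the problem is in NP.

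Build the board for $\Phi$, with $m=3$ or $m=n$. If $\Phi$ is satisfiable, then $Y=Y_0$ by Lemmas~\ref{glue} and~\ref{complete}. If it is not, then by Lemma~\ref{sound} every solution makes an indirect move inside each zone, and $Y\geq Y_0+2q$.

It remains to choose columns. Form a bipartite multigraph with an edge from the start row to the goal row of each tile and of the blank. It is $m$-regular, so by K\H{o}nig's theorem it splits into $m$ perfect matchings, which can be found in polynomial time. Give each matching its own column, with the blank in column $1$. Every tile now starts in its goal column, and $X=X_0=0$. If this state is unsolvable, exchange the start positions of the first two tiles of row $n$. The state becomes solvable, the row factor is unchanged, and $X=X_0=2$. In both cases $\XY-\MD=Y-Y_0$.

Finally, $\MD\le 2un+2\le 10u^2q$. Choose $q=(10u^2)^{\lceil 1/\varepsilon\rceil}$. The board has polynomial size, and $\MD^{1-\varepsilon}\le 10u^2q^{1-\varepsilon}\le q$.
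\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, three columns cannot be reduced to two.

\begin{theorem}\label{two}
On $n\times2$ boards, whether $\XY(s)=\MD(s)$ can be decided in polynomial time.
\end{theorem}

\begin{proof}
A state of the column factor is described by the column of the blank and the number of misplaced tiles in each column. Breadth-first search therefore finds $X$ in polynomial time. For the row factor, we show that only one sequence of direct moves needs to be tried.

Suppose that the blank shares a row with a tile $t$ that does not need to go up, and that the blank goes up by a direct move. The row then contains no tile that needs to go up. Direct moves can never bring the blank back, so the row never changes again. The same holds with up and down exchanged. Hence, in a solution by direct moves, the blank goes in the direction that $t$ needs to go. If $t$ is in its goal row, the blank goes toward its own goal row, or stops if it is there.

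A choice remains only when both tiles of the adjacent row can move directly. If their goal rows agree, they are interchangeable. Otherwise the tile with the farther goal must move first. If it did not, it would later have to enter the row of the other tile, and by the preceding paragraph neither tile could move again. It would then be short of its goal.
\end{proof}

\subsection{The Weighted Kendall Distance}

Suppose that items are arranged in a sequence, and that swapping the items in positions $i$ and $i+1$ costs $w_i\geq0$. The \emph{weighted Kendall distance} between two arrangements is the least total cost of turning one into the other~\cite{fmt}. The weights are part of the input.

\begin{theorem}\label{kendall}
Deciding whether the weighted Kendall distance is at most a given integer is NP-complete, even if all weights lie in $\{0,1\}$, or all weights lie in $\{1,2\}$.
\end{theorem}

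\begin{proof}
If a sequence of adjacent transpositions swaps the same two items twice, both transpositions can be deleted without changing its result. So some cheapest sequence has length equal to the number $I$ of inversions, and no sequence is shorter. This puts the problem in NP. It also shows that adding $1$ to every weight adds exactly $I$ to the distance. It suffices to treat weights in $\{0,1\}$.

Take the board for $\Phi$ with $q=1$, and use its falling and rising tiles as items. Divide the positions into consecutive blocks
\[
H_1,\,G_1,\,H_2,\,G_2,\,\dots,\,H_{n-1},\,G_{n-1},
\]
where each $G_i$ is a single position. Swaps inside a block cost $0$, and swaps between blocks cost $1$.

In the initial arrangement, $G_i$ holds the rising tile that starts in row $i+1$, or the later in the list if there are two. The block $H_i$ holds the other items that start in row $i$. In the final arrangement, $G_i$ holds the falling tile that ends in row $i+1$, or the earlier in the list if there are two. The block $H_i$ holds the other items that end in row $i$. By Table~\ref{rows}, each block is nonempty and has the same size in both arrangements.

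In each direction, $u_i$ items must pass between $H_i$ and $G_i$, and $u_i-1$ must pass between $G_i$ and $H_{i+1}$. (Recall that $u_{n-1}=1$.) The distance is therefore at least $K=\sum_{i=1}^{n-1}(2u_i-1)$. We claim that it equals $K$ exactly when $\Phi$ is satisfiable.

Suppose that a sequence has cost $K$. Then only the items that must pass between two blocks do so, each once. So every swap between blocks moves a falling tile to the right and a rising tile to the left. The successive occupants of $G_i$ are thus alternately rising and falling, beginning with a rising tile, and they are the tiles that must cross line $i$. Rank them in this order. The swaps between $H_i$ and $G_i$ are the events $D_k$ of row $i$. The swaps between $G_{i-1}$ and $H_i$ are its events $U_k$ with $0<k<u_{i-1}$. Order these events by time, and for $i>1$ add $U_0$ at the beginning and $U_{u_{i-1}}$ at the end. This is a timetable, so $\Phi$ is satisfiable by Lemmas~\ref{glue} and~\ref{sound}.

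Conversely, let $\Phi$ be satisfiable, and follow a solution that realizes the timetable of Lemma~\ref{complete}. The first and last tiles to cross line $i$ are the initial and final occupants of $G_i$. As the solution proceeds, keep in $G_i$ the tile that most recently crossed line $i$, or its initial occupant if none has. Keep the remaining items of row $i$ in $H_i$. The tile in $G_i$ always lies next to line $i$, on the side away from the blank, so it cannot cross any other line.

The first crossing of line $i$ leaves the arrangement unchanged. Each later crossing exchanges the occupant of $G_i$ with an item of $H_i$ (for a falling tile) or of $H_{i+1}$ (for a rising tile). This costs $1$, since rearrangement inside a block is free. The total cost is $K$.
\end{proof}

\section{Solving Check-RA Without Search}\label{cra}

In this section the board is any set of red and black positions, with at least two of each color. The goal position $z$ of the blank is arbitrary.

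\subsection{The Formula}

For each misplaced tile, draw a \emph{link} $q\to p$ from its goal position $q$ to its present position $p$. The links form disjoint \emph{cycles}, each of length at least two, and one path
\[
v_0\to v_1\to\cdots\to v_k=z
\]
that starts at the blank. We call this path the \emph{chain}. It has $k=0$ when the blank is at $z$.

A link or cycle is \emph{red} if all its positions are red, and \emph{black} if all are black. The other links are \emph{mixed}. A cycle is \emph{alternating} if all its links are mixed. The \emph{ends} of the chain are $v_0$ and $v_k$, counted once if $k=0$. An end is \emph{exposed} if it has no neighbor of the other color in the chain. We write
\begin{center}
\begin{tabular}{ll}
$M,\ S_R,\ S_B$ & for the numbers of mixed, red and black links,\\
$A,\ P_R,\ P_B$ & for the numbers of alternating, red and black cycles,\\
$e_R,\ e_B$ & for the numbers of exposed red and black ends.
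\end{tabular}
\end{center}
One correction is needed. Let $\delta_R=1$ if $k=0$, $z$ is red, $S_B=0$, and either $A>P_R$ or no black position holds its own tile. Let $\delta_R=0$ otherwise. Define $\delta_B$ by exchanging the colors. Put
\[
\Delta_R=P_R+e_R+\delta_R-S_B,\qquad
\Delta_B=P_B+e_B+\delta_B-S_R,\qquad
E=\max\{A,\Delta_R,\Delta_B\}.
\]
The sum of the tiles' distances is $L_0=M+2(S_R+S_B)$. We call a state \emph{even} if $S_R+S_B+c$ is even, where $c$ is the number of cycles.

\begin{theorem}\label{formula}
With at least two positions of each color, a state is solvable in Check-RA if and only if it is even. For an even state other than the goal, the optimal solution length is $L_0+2E$.
\end{theorem}

The formula can be evaluated in time linear in the number of positions. In the example of Section~\ref{example}, with the corners red, we have $L_0=6$ and $E=\Delta_R=P_R+e_R=2$, which gives ten moves.

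The necessity of evenness is the usual parity argument. The permutation of the positions has sign $(-1)^{M+S_R+S_B-c}$, and $M$ is odd exactly when $v_0$ and $z$ differ in color. A move changes both the sign and the color of the blank, so it preserves the parity of $S_R+S_B+c$. The next two subsections prove the rest of the theorem.

\subsection{The Lower Bound}

Take a solution of length $L_0+2J$ from a state other than the goal. Each tile $t$ makes $2j(t)$ more moves than its distance, where $\sum_t j(t)=J$.

The first tile of an alternating cycle to be moved goes to a position outside that cycle, although its distance is $1$. It has $j(t)\geq1$. Hence $J\geq A$.

A \emph{stopover} is an arrival of a tile at a position that it later leaves. Since a tile changes color at every move, it makes at most $j(t)$ red stopovers, or $j(t)+1$ if its link is black. So there are at most $J+S_B$ red stopovers. On the other hand, stopovers are forced at the following distinct red positions.
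\begin{itemize}
\item \emph{One position of each red cycle.} When the blank first enters the cycle, the tile that belongs at the position it enters is still on red. The next move therefore brings a wrong tile there.
\item \emph{An exposed red end $v_0$.} The first move brings a tile from a black position, and this tile does not belong at $v_0$.
\item \emph{An exposed red end $z\neq v_0$.} The last move takes a tile from $z$ to a black goal. The tile that started at $z$ has the red goal $v_{k-1}$, so the last tile is a different one and has stopped over at $z$.
\end{itemize}
Thus $J\geq P_R+e_R-S_B$, which is $\Delta_R$ if $\delta_R=0$.

Suppose that $\delta_R=1$, so that $S_B=0$ and $\Delta_R=P_R+2$. If there are two stopovers at $z$, the same count gives $J\geq P_R+2$. Otherwise the tile $t$ that is moved first stays at $z$ until the last move. It makes exactly two moves, from black to black. As $S_B=0$, it started at its goal. So $j(t)=1$, the tile $t$ is on no cycle, and the definition of $\delta_R$ gives $A>P_R$. Hence $J\geq A+1\geq P_R+2$.

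By symmetry $J\geq\Delta_B$ as well, and so $J\geq E$.

\subsection{The Upper Bound}

Set $E=0$ at the goal. We show that every other even state has a direct move that does not increase $E$, or an indirect move that decreases $E$. Either move decreases $L_0+2E$, which is positive except at the goal, and the theorem follows. Primes denote values after the move.

By symmetry, let $v_0$ be red. Then $\delta_B=\delta_R'=0$. Moving the tile at a black position $p$ with goal $q$ redirects its link to $q\to v_0$, and the new chain starts at $p$. If the old link was on a cycle, that cycle is attached to the front of the chain. If it was on the chain and $q\neq v_0$, the part $v_0\to\cdots\to q$ splits off as a cycle. We use four kinds of move.
\begin{description}
\item[Advance] (direct). If $v_1$ is black, move its tile to its goal $v_0$.
\item[Lift] (indirect). Move a correctly placed tile from a black position $p$. This adds a mixed link $p\to v_0$ to the front of the chain.
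\item[Open] (indirect). Move the tile of a mixed link $q\to p$, where $p$ is black and $q\neq v_0$. This increases $S_R$ by one.
\item[Cut] (direct). Move the tile of a black link $q\to p$ that lies on a black cycle or is not followed by another black link. Any cycle or chain with a black link has such a link.
\end{description}

A cut decreases $S_B$ by one and leaves $S_R$ and $P_R$ unchanged. It also leaves $P_B+e_B$ unchanged. Indeed, the new end $p$ is exposed only if a black cycle was absorbed, or if $p=z$ was already exposed. The cut decreases $e_R$ by one if $v_0$ was exposed, and otherwise leaves it unchanged. There are two possible side effects:
\begin{enumerate}
\item[(i)] $A$ increases by one if the link is the first link of the chain that is not mixed. Otherwise $A$ is unchanged.
\item[(ii)] $\delta_B'$ may be $1$, but only if $p=z$ and $S_R=0$.
\end{enumerate}

\paragraph{Case 1: $v_0$ is exposed and $S_B\geq1$.}
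We cut. The chain has no links or begins with a red link, so neither side effect occurs. Both $e_R$ and $S_B$ decrease by one, and $E'=E$.

\paragraph{Case 2: $v_0$ is exposed and $S_B=0$.}
Here $P_B=e_B=0$ and $E\geq\Delta_R\geq1$.

If $k=0$ and $\delta_R=0$, then $A\le P_R$ and a lift is available. It reduces $E$ from $P_R+1$ to $P_R$.

Otherwise we make the first available move of the following three: open a link of an alternating cycle; lift; open a link $q\to p$ such that $p$ is not the first black position of the chain. If no lift is available, each black position is the head of a mixed link. Since there are at least two black positions, the third move is then available.

The chosen move decreases $e_R+\delta_R$, because $v_0$ ceases to be an end or $\delta_R$ vanishes. If it splits off a cycle, that cycle contains the red link $q\to v_0$ and a black position, so it is neither alternating nor of one color. Hence $\Delta_R'<\Delta_R$ and $A'=\max(A-1,0)$. Moreover $\Delta_B'\le0$: a black end becomes exposed only if $p=z$, and then $S_R'\geq1$ and $\delta_B'=0$. So $E'<E$.

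\paragraph{Case 3: $v_0$ is not exposed.}
Now $v_1$ is black. If advancing reaches the goal or does not increase $E$, we advance. Assume that it does neither.

An advance leaves $A$ and $\Delta_R$ unchanged. It changes $\Delta_B$ only if $k=1$ or the link $v_1\to v_2$ is black, and it then adds $1+\delta_B'$. So one of these two conditions holds. We claim that
\begin{equation}\label{claim}
\Delta_R<E,\qquad\text{and}\qquad \Delta_B=E\ \text{ if }A=0.
\end{equation}

Suppose that the advance would give $\delta_B'=1$. Then $k=1$ and $S_R=0$, so $\Delta_R\le0$. Since $v_0$ would hold its own tile, we also have $A>P_B$. Thus $E\geq A\geq1$, and (\ref{claim}) holds.

Otherwise the advance adds one to $\Delta_B$, so $\Delta_B=E$. The chain contains both colors, so each exposed end lies on a separate link of its own color. Hence
\[
2P_R+e_R\le S_R,\qquad 2P_B+e_B\le S_B,
\]
and $\Delta_R+\Delta_B\le -P_R-P_B$. This gives (\ref{claim}) unless $\Delta_R=\Delta_B=E=0$. In that event $P_R=P_B=0$ and $e_R=S_R=e_B=S_B$. Only $z$ can be exposed, so these four numbers vanish. Then $k=1$, and there are no cycles because $A=0$. The advance would reach the goal, contrary to assumption. This proves (\ref{claim}).

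If $A\geq1$, we open a link of an alternating cycle. Both $A$ and $\Delta_B$ decrease by one, and $\Delta_R$ is unchanged. By (\ref{claim}), $E'<E$.

Now let $A=0$, so that $\Delta_B=E$. There is a black link. For otherwise $k=1$ and $0\le E=-S_R$, so there would be no cycles and the advance would reach the goal. We cut. By (\ref{claim}), $\Delta_R'=\Delta_R+1\le E$, so only the side effects can increase $E$. If some cycle has a black link, we cut on that cycle and neither side effect occurs.

It remains to suppose that all black links are on the chain. Then $v_1\to v_2$ is black, $P_B=0$, and $E=e_B-S_R\in\{0,1\}$.
\begin{itemize}
\item If $E=0$, we cut the last black link of the chain. Effect (ii) cannot occur, since $p=z$ implies $S_R=e_B=1$. Effect (i) would mean that $v_1\to v_2$ is the only black link. For $k=2$ we would have $S_R=e_B=1$ and $c=1$. For $k>2$ we would have $S_R=e_B=0$ and $c=0$. Neither state is even.
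\item If $E=1$, then $S_R=0$ and there are no cycles. We cut the last link of the run of black links that begins with $v_1\to v_2$. Effect (i) is harmless, since $A'\le1$. For effect (ii), suppose that $p=z$. Then $v_0$ is the only red position of the chain, so another red position holds its own tile. Thus $\delta_B'=1$ would require $A'=1$, that is, $k=2$. But then $S_R+S_B+c=1$, and the state is not even.
\end{itemize}
In both cases $E'\le E$. This completes the proof of Theorem~\ref{formula}. \hfill$\Box$

\section{Interpretation of Results}\label{interpretation}

By (\ref{old}), a hierarchy of relaxed models is no better than its least relaxed member that can be solved by an algorithm. In the hierarchy of the puzzle, Check-RA and RA, that member was taken to be RA~\cite{hmv}. Theorem~\ref{formula} shows that it is Check-RA. The proof also yields an optimal relaxed solution in quadratic time, since it selects each of linearly many moves in linear time.

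The closest earlier results are Gaschnig's algorithm for RA~\cite{gaschnig} and the algorithm of Yamanaka et al.~\cite{yamanaka} for token swapping on complete bipartite graphs. Both rest on the cycles of the permutation, and the latter also separates cycles within one side from cycles that meet both sides. In token swapping, however, any two adjacent tokens may be exchanged. The terms $A$, $e_R$, $e_B$, $\delta_R$ and $\delta_B$ arise because every move of Check-RA involves the blank.

For X-Y, Theorem~\ref{hard} shows that no further transformation of the model can make its evaluation polynomial unless $\mathrm{P}=\mathrm{NP}$. Unlimited precomputation does not help either. A polynomial-size table for each board, from which $\XY$ could be recovered in polynomial time, would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. These statements concern the worst case on growing boards. When the number of rows is fixed, the row factor has polynomially many states once tiles with the same goal row are identified. For the Fifteen Puzzle it has only 24,964~\cite{hasan}.

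Finding shortest solutions of the puzzle itself is NP-hard on general graphs~\cite{goldreich} and on square boards~\cite{ratner,demaine}. Hardness of a base problem does not pass to its relaxations, as Manhattan Distance and Check-RA show. Hardness is also known for token swapping on trees~\cite{aichholzer}. Geft has proved it for deciding whether two-color pebble motion on trees attains the sum-of-distances bound (see the account in~\cite{bousquet}), which is a question of the same kind as ours. Those problems are posed on graphs that branch. The rows of a factor of X-Y form a path, and the difficulty comes from two opposing streams of tiles competing for the spare position in a siding. For this reason the construction carries over to adjacent transpositions. To our knowledge, Theorem~\ref{kendall} is the first hardness result for the weighted Kendall distance between two rankings.

Our theorems do not say that X-Y is never cost effective, since an expensive heuristic may still shorten a more expensive search. They also leave two questions open. Theorem~\ref{two} tests equality with Manhattan Distance on two columns, but does not compute $\XY$ there. And we do not know whether some admissible heuristic that is everywhere at least $\XY$ can be computed in polynomial time.

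Taken together, the results show that whether a relaxed model factors is a poor guide to whether it can be solved efficiently. X-Y splits into two one-dimensional problems and is NP-hard to evaluate. Check-RA, for which no factoring had been proposed, can be evaluated in linear time.

\begin{thebibliography}{99}

\bibitem{aichholzer} O.~Aichholzer, E.~D. Demaine, M.~Korman, A.~Lubiw, J.~Lynch, Z.~Mas\'arov\'a, M.~Rudoy, V.~Vassilevska Williams and N.~Wein. Hardness of token swapping on trees. In \emph{Proc.\ ESA}, LIPIcs 244, 3:1--3:15, 2022.

\bibitem{bousquet} N.~Bousquet, R.~El Sabeh, A.~E. Mouawad and N.~Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.

\bibitem{demaine} E.~D. Demaine and M.~Rudoy. A simple proof that the $(n^2-1)$-puzzle is hard. \emph{Theoretical Computer Science} 732:80--84, 2018.

\bibitem{fmt} F.~Farnoud (Hassanzadeh), O.~Milenkovic and B.~Touri. A novel distance-based approach to constrained rank aggregation. arXiv:1212.1471, 2012.

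\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{gaschnig} J.~Gaschnig. A problem similarity approach to devising heuristics: first results. In \emph{Proc.\ IJCAI}, 1979.

\bibitem{gold} E.~M. Gold. Complexity of automaton identification from given data. \emph{Information and Control} 37:302--320, 1978.

\bibitem{goldreich} O.~Goldreich. Finding the shortest move-sequence in the graph-generalized 15-puzzle is NP-hard. Manuscript, 1984.

\bibitem{hmv} O.~Hansson, A.~Mayer and M.~Valtorta. A new result on the complexity of heuristic estimates for the $\astar$ algorithm. \emph{Artificial Intelligence} 55(1):129--143, 1992. arXiv:1803.06422.

\bibitem{hmy} O.~Hansson, A.~Mayer and M.~Yung. Criticizing solutions to relaxed models yields powerful admissible heuristics. \emph{Information Sciences} 63:207--227, 1992.

\bibitem{hasan} D.~O. Hasan, A.~M. Aladdin, H.~S. Talabani, T.~A. Rashid and S.~Mirjalili. The Fifteen Puzzle: a new approach through hybridizing three heuristics methods. \emph{Computers} 12(1):11, 2023.

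\bibitem{mostow} J.~Mostow and A.~E. Prieditis. Discovering admissible heuristics by abstracting and optimizing: a transformational approach. In \emph{Proc.\ IJCAI}, 1989.

\bibitem{ratner} D.~Ratner and M.~Warmuth. The $(n^2-1)$-puzzle and related relocation problems. \emph{Journal of Symbolic Computation} 10:111--137, 1990.

\bibitem{valtorta} M.~Valtorta. A result on the computational complexity of heuristic estimates for the $\astar$ algorithm. \emph{Information Sciences} 34:47--59, 1984.

\bibitem{wilson} R.~M. Wilson. Graph puzzles, homotopy, and the alternating group. \emph{Journal of Combinatorial Theory, Series B} 16:86--96, 1974.

\bibitem{yamanaka} K.~Yamanaka, E.~D. Demaine, T.~Ito, J.~Kawahara, M.~Kiyomi, Y.~Okamoto, T.~Saitoh, A.~Suzuki, K.~Uchizawa and T.~Uno. Swapping labeled tokens on graphs. \emph{Theoretical Computer Science} 586:81--94, 2015.

\end{thebibliography}

\end{document}
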